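# Horizon, Accuracy, and the Number of Outcomes in Safe Action Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe action model permits an action only in states where its learned dynamics are accurate. We ask how many trajectories are needed to learn one when each action has at most $r$ outcomes, as a joint function of the number of fluents $n$, the horizon $L$, and the accuracy $\epsilon$. The answer is generally not a product of powers of these parameters. Per action, a term $n^k/\epsilon$ first appears at $r=2^k-1$, a term $n^kL/\epsilon^2$ at $r=2^k$, and a term $n^kL/\epsilon^3$ valid at all horizons at $r=3\cdot2^{k-1}-1$. Just below the last threshold, the dependence on the horizon is linear, then quadratic, then linear again. For fixed $r\ge2$, our upper and lower bounds match up to logarithmic factors unless $2^k<r<\frac54 2^k$ for some $k$. In that range they match for bounded horizons and for long horizons. Our learner fits an unsafe model and then certifies it state by state, using a matrix-valued betting scheme.

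**Keywords:** offline learning; stochastic planning; sample complexity; polynomial method

## 1. Introduction

A planner will exploit any error in its model that makes a goal look easier to reach. A model learned from demonstrations should therefore forbid an action wherever the data leave its behavior in doubt, while permitting enough to solve the demonstrated problems. For stochastic actions this is difficult because effects are only partly visible. If a literal was already true, a transition does not tell us whether the action would have set it.

Deng and Juba (2026) studied this problem for actions that choose randomly among $r$ outcomes, each of which may set any number of fluents. For constant $r$, an action set $A$, and trajectories of length at most $L$, they give the sample bound $\tilde O(|A|n^{2\log r+1}L^3/\epsilon^3)$. This bound pays for a precise estimate of every entry of a large moment tensor. Yet an action has only $r-1$ real parameters, and everything else about it is discrete. Must the cost of precision multiply the cost of finding the discrete structure, or can the two be paid separately?

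The answer is sensitive to $r$. In particular, it differs at each of $r=2,3,4,5$, the range that Deng and Juba report for planning benchmarks. Up to logarithmic factors, the optimal numbers of trajectories per action are as follows.

| Outcomes | Trajectories per action |
|---|---|
| 2 | $nL/\epsilon^3$ |
| 3 | $n^2/\epsilon+nL/\epsilon^3$ |
| 4 | $n^2L/\epsilon^2+nL/\epsilon^3$ |
| 5, 6 | $n^2L/\epsilon^3$ |
| 7 | $n^3/\epsilon+n^2L/\epsilon^3$ |
| 8 | $n^3L/\epsilon^2+n^2L/\epsilon^3$ |
| 10 | $n^3L/\epsilon^2+n^2L\min\{L,n\}/\epsilon^3$ |
| 11–14 | $n^3L/\epsilon^3$ |

For example, with ten outcomes the cost is quadratic in $L$ for $\epsilon n\le L\le n$, and linear on either side.

**Contributions.** *First*, we give a procedure that certifies where an action's unknown outcomes lie, at a cost nearly linear in the dimension of a space of polynomials (Sec. 4.2). *Second*, we find the values of $r$ at which the precise part of the learning can use polynomials of one degree less than the coarse part (Sec. 4.3). *Third*, we obtain a safe and approximately complete model with CNF preconditions and at most $r$ outcomes per action (Sec. 5). *Finally*, we prove lower bounds that hold for every representation of the learned model (Sec. 6). Our results concern samples, and our learner is not efficient. Appendix B shows that for $r\ge3$, no learner that lists outcomes explicitly is efficient unless $\mathrm{NP}=\mathrm{RP}$.

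**Related work.** Safe action model learning was introduced by Stern and Juba (2017), and extended to independent stochastic effects by Juba and Stern (2022). It is related to reliable learning (Rivest and Sloan, 1988) and to KWIK learning (Li et al., 2011). Walsh et al. (2009) use KWIK regression to learn the probabilities of known outcomes. Lesner and Zanuttini (2012) treat ambiguous effects by maximum likelihood. We know of no published lower bound on the joint dependence studied here.

The interpolation fact in Lemma 1 goes back to Frankl and Pach (1983), and versions of it give identifiability in Chen and Moitra (2019) and Deng and Juba (2026). Saving a degree when a Boolean relation omits two points is an idea from constraint sparsification (Chen et al., 2020). We apply it to the outcomes whose probability exceeds a threshold. Our betting scheme combines Ville's (1939) inequality with the log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). Our regression step discards points of high leverage, as in Dunagan and Vempala (2004) and Cohen et al. (2015).

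## 2. Preliminaries

Throughout, $r\ge2$ is fixed and known, $n$ is sufficiently large, and $\epsilon$ is below a sufficiently small constant. All constants may depend on $r$. Tildes hide polylogarithmic factors in $n,|A|,L,1/\epsilon$, and the inverse failure probability.

### 2.1. The learning problem

A domain has $n$ Boolean fluents and a set $A$ of actions. Each action has a precondition, which is a conjunction of literals, and a *block*, which is a distribution on at most $r$ partial assignments. Applying the action draws a fresh assignment from its block and writes it onto the state.

A demonstration consists of an initial state, a goal, and a legal policy that takes at most $L$ actions. Policies may depend on the history and may stop. The learner sees the trajectories of independent demonstrations from an unknown distribution. It outputs a set of *permitted* state-action pairs and a successor distribution for each. With probability $1-\delta$, we require the following.

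1. *Safety.* Every permitted pair is legal. For every policy taking at most $L$ actions, all permitted, the learned and true trajectory distributions are within total variation distance $\epsilon$.
2. *Approximate completeness.* The expected loss of a fresh demonstration is at most $\epsilon$. The loss is the amount, if positive, by which its true success probability exceeds that of the best permitted $L$-step policy in the learned model.

Thus completeness is averaged over demonstrations, as in Theorem 6 of Deng and Juba (2026).

### 2.2. Windows and distances

Encode an outcome by the indicator vector $x\in\{0,1\}^{2n}$ of the literals it sets. We call the outcomes of a block $P$ its *atoms*, and their probabilities their *weights*. The *window* of a state is the set $S$ of its false literals. The successor state determines, and is determined by, the restriction $x_S$. So the successor distribution is the marginal $P_S$. We call the points of $\{0,1\}^S$ *cells*.

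Write $d(P,Q)^2=\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$. The distance $d$ bounds both total variation distance and $|\sqrt{P(E)}-\sqrt{Q(E)}|$ for every event $E$. Its square is subadditive over products.

For a small constant $c$, to be chosen last, put
$$h=c\epsilon/\sqrt L,\qquad \alpha=c\epsilon/L,$$
so that $h^2\le\alpha\le h$. Our target for an estimate $Q$ on a window $S$ is
$$|P_S(v)-Q_S(v)|=O\big(h\sqrt{Q_S(v)}+\alpha\big)\quad\text{for every cell }v.\tag{1}$$
At most $2r$ cells have positive mass. Hence, up to constants, (1) is equivalent to $\Delta(P_S,Q_S)=O(h)$, where
$$\Delta(P,Q)=\max_E\Big|\sqrt{P(E)+1/L}-\sqrt{Q(E)+1/L}\Big|.$$
This is a metric, and it does not increase when we take marginals.

### 2.3. Small sets and low-degree polynomials

For a constant $D\ge1$, let $\phi(x)\in\{0,1\}^N$ list the multilinear monomials of degree at most $D$, so $N=O(n^D)$. A polynomial is *local* if it is obtained by substituting variables into one of a fixed finite list of templates, depending only on $r$. Local polynomials are bounded by a constant, and there are $n^{O(1)}$ of them.

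A set $Z\subseteq\{0,1\}^S$ is *cut out in degree $D$* if there is a matrix $G\succeq0$ of trace $O(n)$ such that $\phi(x)^\top G\phi(x)$ is zero when $x_S\in Z$ and at least one otherwise.

**Lemma 1** *Let $Z\subseteq\{0,1\}^S$ with $1\le|Z|\le r$.*

*(i) If $|Z|<2^{D+1}$, then for each $v\in Z$ some local polynomial $f_v$ of degree at most $D$ agrees on $Z$ with the indicator $1_v$. It can be taken to use any given set of at most $r$ coordinates that distinguishes the points of $Z$.*

*(ii) If $|Z|\le2^{D+1}-2$, then $Z$ is cut out in degree $D$.*

**Proof** Suppose a nonzero signed measure annihilates all monomials of degree at most $D$. Take a minimal set $U$ whose monomial it does not annihilate. Then $|U|>D$, and the marginal on $U$ is a nonzero multiple of parity. So the measure has at least $2^{D+1}$ support points. By duality, every function on a smaller set has an interpolant of degree at most $D$. Applying this to the projection of $Z$ gives (i), since there are only finitely many possible projections.

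For (ii), group the coordinates that are identical on $Z$. Let $R$ contain one representative of each group, so $|R|\le2^r$, and let $\rho(i)$ represent $i$. For each $y\in\{0,1\}^R\setminus Z_R$, take an interpolant $f_y$ that is one at $y$ and zero on $Z_R$. The sum of squares $\sum_{i\in S}(x_i-x_{\rho(i)})^2+\sum_yf_y^2$ gives $G$. ■

## 3. Overview of Our Approach

Let $k=\lfloor\log_2(r+1)\rfloor$, and define $K$ as follows.

| Case | Range of $r$ | $K$ |
|---|---|---|
| (a) | $r=2^k-1$ | $n^k+n^{k-1}L/\epsilon^2$ |
| (b) | $r=2^k\ge4$ | $n^kL/\epsilon+n^{k-1}L/\epsilon^2$ |
| (c) | $2^k<r\le3\cdot2^{k-1}-2$ | $n^kL/\epsilon+n^{k-1}L\min\{L,n\}/\epsilon^2$ |
| (d) | $3\cdot2^{k-1}-1\le r\le2^{k+1}-2$ | $n^kL/\epsilon^2$ |

**Theorem 2 (Upper Bound)** *A safe and approximately complete model can be learned from $\tilde O(|A|K/\epsilon)$ trajectories. Each learned action has a $2r$-CNF precondition and a block of at most $r$ outcomes.*

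**Theorem 3 (Lower Bound)** *Let $\delta\le1/4$ and $C\log n\le|A|\le2^{n/4}$, for a sufficiently large constant $C$. Unless $2^k<r<\frac542^k$, every learner needs $\tilde\Omega(|A|K/\epsilon)$ trajectories. In that range, the bound holds with $K$ replaced by*
$$\frac{n^kL}{\epsilon}+\frac{n^{k-1}L+\min\{n^kL,\;n^jL^2\}}{\epsilon^2},\qquad j=\lfloor\log_2(r-2^k)\rfloor+1.$$

In the exceptional range, the bounds still match when $L=O(1)$ or $L\ge n^{k-j}$.

An estimate that is accurate on average costs only $\tilde O(n/h^2)$ observations. The remaining cost is that of determining where it is accurate. We use two certificates for this. One shows that certain atoms lie in certain cells, and the other checks the mean of a polynomial. In degree $D$ and at resolution $g$, each costs $\tilde O(n^D/g^2)$ observations.

Degree $k$ at resolution $h$ always suffices, which gives case (d). In the other cases we use degree $k$ only at a coarse resolution. To see why, consider $k$ coordinates whose lower-order moments are known, so that their marginal has one free parameter. If some cell is nearly empty, it fixes this parameter. Otherwise, in cases (b) and (c), two cells of each parity hold a single atom. The mass of such a cell can be bounded by showing that no heavy atom lies in it. Excluding atoms from two cells at once requires only degree $k-1$.

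## 4. Certifying Effects

In this section we fix one action with block $P$. An *observation* is a pair $(S,x_S)$, where $S$ is drawn from an unknown distribution $\nu$ and $x\sim P$ is independent of $S$.

**Proposition 4** *For sufficiently small $\delta'$, from $\tilde O(K)$ independent observations we can obtain a block $Q$ and a family $\mathcal G$ of windows with $\mathbb E\,\nu(\mathcal G)\ge1/2$. With probability $1-O(\delta')$, every $S\in\mathcal G$ satisfies (1).*

A procedure *certifies* a property on a known family of eligible windows if it selects a subfamily such that:

- with probability $1-\delta'$, every selected window has the property;
- the eligible windows left out have expected $\nu$-mass at most $\eta$.

We run these procedures in sequence on fresh observations. Windows rejected by one are ineligible for the rest, and we analyze each assuming that its predecessors did not fail. If a window needs several certificates, we number them and make one run per number. The total number of runs depends only on $r$. We therefore fix $\eta$ in advance, small enough that the total expected loss of mass is at most $1/4$.

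### 4.1. An unsafe estimate

Write $d_S=d(P_S,Q_S)$. The following is the standard analysis of maximum likelihood.

**Lemma 5** *For $0<\bar d<1$, from $\tilde O(n/\bar d^2)$ observations we can find a block $Q$ such that $\mathbb E_{S\sim\nu}d_S^2\le\bar d^2$ with probability $1-\delta'$.*

**Proof** Given $M$ observations, maximize the likelihood over blocks whose weights are proportional to integers in $\{0,\dots,M\}$. There are at most $2^{2nr}(M+1)^r$ candidates. Rounding the true weights up to multiples of $1/M$ and normalizing gives a candidate with likelihood at least $e^{-r}$ times that of $P$.

For a candidate with $\mathbb Ed_S^2>\bar d^2$, the square root of the likelihood ratio has expectation at most $e^{-M\bar d^2/2}$. It thus reaches $e^{-r/2}$ with probability at most $e^{r/2-M\bar d^2/2}$. A union bound finishes the proof. ■

We now fix $Q$ and the known bound $\bar d$.

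### 4.2. Two certificates

**Lemma 6 (Placement)** *Let $H$ be a fixed, unknown set of atoms of $P$, and let $g\ge10\bar d/\sqrt\eta$. Suppose each eligible window $S$ has a known set $Z_S$ cut out in degree $D$, a known event $E_S$, and a known sign $\sigma_S$. Suppose also that whenever some $x\in H$ has $x_S\notin Z_S$,*
$$\sigma_S\big(\sqrt{P_S(E_S)}-\sqrt{Q_S(E_S)}\big)\ge g.\tag{2}$$
*Then $\tilde O(n^D/g^2)$ observations certify that $x_S\in Z_S$ for all $x\in H$.*

We call $g$ the *margin*, and call a window *violated* if the conclusion fails on it.

**Proof** We first define a bet for each window. Put $p=P_S(E_S)$, $q=Q_S(E_S)$, and $s=\sqrt q+g$. If $\sqrt q+\sigma_Sg\notin[0,1]$, then (2) is impossible and we select $S$ immediately. Otherwise, set
$$\theta=(\sqrt q+\sigma_Sg)^2,\qquad Y=\frac{\sigma_Sg}{24s}\big(\theta-1[x_S\in E_S]\big).$$
Then $|Y|\le1/24$, and $\mathbb E[Y\mid S]\le0$ on violated windows. On every remaining window we have
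$$\sigma_S(\theta-q)\ge gs/2,\qquad |p-q|\le2sd_S+d_S^2,\qquad \theta+p\le3s^2+2d_S^2.$$
These give $\mathbb E[Y\mid S]\ge(g^2/4-5d_S^2)/24$ and $\mathbb E[Y^2\mid S]\le(3g^2+2d_S^2)/24^2$. Hence
$$\mathbb E[Y-Y^2\mid S]\ge(g^2-48d_S^2)/192.\tag{3}$$

Let $G_S$ cut out $Z_S$, put $R=rN/\delta'$, and initialize $B=I_N$. Before each observation, permanently select every eligible $S$ with $\operatorname{tr}(B^{-1}G_S)<1/R$. If the observed window $S$ is eligible and not yet selected, update
$$B\leftarrow B+\frac{Y}{\operatorname{tr}(B^{-1}G_S)}\,G_S.$$
Since $G_S\preceq\operatorname{tr}(B^{-1}G_S)B$, the matrix $B$ stays positive definite.

For correctness, consider the wealth $\Phi=\sum_{x\in H}\phi(x)^\top B\phi(x)$, which starts at no more than $rN$. It is unchanged on windows that are not violated, and its expected change is nonpositive on the others. So it is a nonnegative supermartingale. By Ville's inequality, it stays below $R$ with probability $1-\delta'$. On this event, when $S$ is selected by the trace rule, every $x\in H$ satisfies
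$$\phi(x)^\top G_S\phi(x)\le\operatorname{tr}(B^{-1}G_S)\,\Phi<1,$$
and therefore $x_S\in Z_S$.

For coverage, let $\kappa_i$ be the eigenvalues of $B^{-1/2}G_SB^{-1/2}/\operatorname{tr}(B^{-1}G_S)$. They are nonnegative and sum to one. An update changes $\ln\det B$ by $\sum_i\ln(1+Y\kappa_i)\ge Y-Y^2$. It increases $\operatorname{tr}B$ by at most $O(Rn)$, so after $M$ observations $\ln\det B\le N\ln(1+O(MRn))$.

Let $u$ be the expected final mass of unselected eligible windows. This mass never increases, so summing (3) gives
$$M(g^2u-48\bar d^2)/192\le N\ln(1+O(MRn)).$$
Since $48\bar d^2/g^2<\eta/2$, we have $u\le\eta$ for a suitable $M=\tilde O(N/g^2)$. ■

**Lemma 7 (Means)** *Let $g\ge\bar d$. Suppose each eligible window $S$ has a known local polynomial $f_S$ of degree at most $D$ in the variables of $S$. Then $\tilde O(n^D/g^2)$ observations certify that*
$$|\mathbb E_Pf_S-\mathbb E_Qf_S|=O\Big(g\sqrt{\mathbb E_Qf_S^2+g^2}\Big).$$

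The proof is a regression argument, given in Appendix A.

**Corollary 8** *Let $g\ge\bar d$ and $\gamma\ge g^2$. With $\tilde O(n^D/g^2)$ observations we can certify*
$$|P_S(v)-Q_S(v)|=O\big(g\sqrt{Q_S(v)}+\gamma\big)\quad\text{for all }v$$
*on either of the following families:*

*(i) windows with a known set $Z\subseteq\operatorname{supp}Q_S$ of size less than $2^{D+1}$, outside which both $P_S$ and $Q_S$ have mass $O(\gamma)$;*

*(ii) windows with $|\operatorname{supp}Q_S|\le2^{D+1}-2$.*

**Proof** For (i), apply Lemma 7 to the interpolants $f_v$ of Lemma 1. Under either distribution, the mean of $f_v$ is within $O(\gamma)$ of the mass of $v$. Moreover, $\mathbb E_Qf_v^2=Q_S(v)+O(\gamma)$.

For (ii), put $g'=10g/\sqrt\eta$, and let $H$ be the atoms of weight at least $g'^2$. Apply Lemma 6 with margin $g'$, with $Z_S=\operatorname{supp}Q_S$, with $E_S$ its complement, and with sign $+$. This certifies that $P_S(E_S)\le rg'^2$, so (i) applies. ■

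### 4.3. Combining the certificates

We now prove Proposition 4. Take $\bar d=h$ unless stated otherwise.

**Case (d).** Apply Corollary 8(ii) with $D=k$, $g=h$, and $\gamma=h^2$. The cost is $\tilde O(n^kL/\epsilon^2)$. This bound is also valid in the other three cases.

Cases (a) and (b) share one step. Let $q_1\ge\dots\ge q_r$ be the weights of $Q$, padded with zeros, and put $h'=h/\sqrt\eta$. Call $S$ *separating* if $|\operatorname{supp}Q_S|=r$, and let $v_i$ then denote the cell of the $i$th atom of $Q$.

Estimate the mass of separating windows to within $\eta$, and give them up if the estimate is below $2\eta$. Otherwise their mass is at least $\eta$, so one of them has $d_S\le h'$. If $q_r>h'^2$, all $r$ cells $v_i$ of that window have positive mass under $P$. Thus $P$ has exactly $r$ atoms, which can be numbered $x^1,\dots,x^r$ so that their weights satisfy
$$|\sqrt{p_i}-\sqrt{q_i}|\le h'\quad\text{for all }i.\tag{4}$$

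**Case (a): $r=2^k-1$.** Let $C_1$ be a large constant. If $q_r\le C_1h'^2$, merge this atom of $Q$ into another. The new estimate has $\bar d=O(h)$ and at most $2^k-2$ atoms, so Corollary 8(ii) with $D=k-1$ gives (1).

Suppose instead that $q_r>C_1h'^2$. The same corollary handles the windows that are not separating. On separating windows it suffices to certify $\operatorname{supp}P_S\subseteq\{v_1,\dots,v_r\}$, since Corollary 8(i) then applies with $D=k-1$ and $g=h$. By (4) and the choice of $C_1$, we have $|p_i/q_i-1|\le5^{-r}/2$.

Let $j<r$ be the largest index with $q_j\ge4\sum_{i>j}q_i$. If there is none, then $q_r\ge5^{-r}$. Apply Lemma 6 in degree $k$ to all the atoms, with $Z_S=\operatorname{supp}Q_S$, its complement as the event, and sign $+$. The margin $\sqrt{q_r/2}$ is at least a constant, so this costs only $\tilde O(n^k)$.

If $j$ exists, let $W=\sum_{i>j}q_i$. Maximality of $j$ gives $W\le5^rq_r$. We apply Lemma 6 twice.

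1. Certify that $x^1,\dots,x^j$ lie in $\{v_1,\dots,v_j\}$. The complement of this set has mass $W$ under $Q$. A violation gives it mass at least $3W$ under $P$.
2. Certify that $x^{j+1},\dots,x^r$ lie in $\{v_{j+1},\dots,v_r\}$. This set has mass $W$ under $Q$. Given the first certificate, a violation leaves it with mass at most $(1+5^{-r}/2)(W-q_r)\le(1-5^{-r}/2)W$ under $P$.

Both margins are $\Omega(\sqrt W)$, and so exceed $10h'$ when $C_1$ is large. Both sets have at most $2^k-2$ points, so they are cut out in degree $k-1$. The total cost is $\tilde O(n^k+n^{k-1}/h^2)$.

**A coarse step for cases (b) and (c).** Apply Corollary 8(ii) with $D=k$, $g=\sqrt\alpha$, and $\gamma=\alpha$, at cost $\tilde O(n^k/\alpha)$. For a large constant $C_2>1/\eta$, let
$$Z=\{v:Q_S(v)\ge C_2\alpha\}.$$
On certified windows, every cell of $Z$ contains an atom of $P$, and both distributions have mass $O(\alpha)$ outside $Z$.

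**Case (b): $r=2^k$.** If $|Z|<2^k$, apply Corollary 8(i) with $D=k-1$, $g=h$, and $\gamma=\alpha$. Otherwise $S$ is separating, each cell of $Z$ holds exactly one atom of $P$, and we may use (4). It remains to determine which atom is in which cell.

Call $j$ a *break* if $\sqrt{q_j}-\sqrt{q_{j+1}}\ge C_3h'$, for a large constant $C_3$. For each break we certify that $x^{j+1},\dots,x^r$ are exactly the atoms in $E_S=\{v_{j+1},\dots,v_r\}$.

Put $W=Q_S(E_S)$. If the claim fails, one of the $r-j$ atoms in $E_S$ has index at most $j$. By (4),
$$\sqrt{P_S(E_S)}-\sqrt W\ge\sqrt{W+q_j-q_{j+1}}-\sqrt W-\sqrt r\,h'\ge\frac{\sqrt{q_j}-\sqrt{q_{j+1}}}{2\sqrt r}-\sqrt r\,h',$$
which is at least $10h'$ for large $C_3$. Since there is one atom per cell, it suffices to place the smaller of the two groups of atoms in its own cells. This group has size at most $2^{k-1}\le2^k-2$, so Lemma 6 applies in degree $k-1$.

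Now if $x^{i'}$ lies in $v_i$, no break separates $i'$ from $i$. Thus $|\sqrt{p_{i'}}-\sqrt{q_i}|=O(h)$, which gives (1). The total cost is $\tilde O(n^k/\alpha+n^{k-1}/h^2)$.

**Case (c): $2^k<r\le3\cdot2^{k-1}-2$.** If $L\ge n$, use the bound from case (d). Otherwise, take $\bar d=\alpha$ and perform the coarse step.

Choose $r$ coordinates of $S$ that distinguish the points of $Z$. For every set $T$ of $k$ of these coordinates, we will certify that
$$e(v):=P_T(v)-Q_T(v)=O(\alpha)\quad\text{for all }v\in\{0,1\}^T.\tag{5}$$
The degree-$k$ interpolants on $Z$ then have means within $O(\alpha)$ of each other under $P$ and $Q$, which gives (1).

Let $\chi(v)=(-1)^{|v|}$. The polynomial $\chi(v)1_v-\chi(v')1_{v'}$ has degree at most $k-1$, because its top terms cancel. Lemma 7 with $g=\alpha$ therefore certifies
$$|\chi(v)e(v)-\chi(v')e(v')|\le C_4\alpha\quad\text{for all }v,v'.\tag{6}$$
If the projection of $Z$ onto $T$ misses a cell, then $e=O(\alpha)$ on that cell, and (5) follows.

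Otherwise, all $2^k$ cells contain atoms of $P$. At most $r-2^k\le2^{k-1}-2$ cells contain more than one. So each parity class has two cells that hold exactly one atom, although we do not know which they are.

For every pair of distinct cells $v,v'$ of equal parity with $Q_T(v')\le Q_T(v)$, we certify the following, where $C_5$ is a large constant:
$$\text{no atom of weight greater than }Q_T(v)+C_5\alpha\text{ lies in }v\text{ or }v'.\tag{7}$$
We check the hypotheses of Lemma 6.

- The polynomial $(1_v-1_{v'})^2$ cuts out the allowed set in degree $k-1$.
- A violation gives $\max\{e(v),e(v')\}>C_5\alpha$. By (6), it gives $e(v)>(C_5-C_4)\alpha$. So the event $x_T=v$, with sign $+$, has margin $(C_5-C_4)\alpha/2$.
- The set $H$ depends only on $Q_T(v)$, which is one of at most $2^r$ subset sums of the weights of $Q$. We make a separate run for each value.

Applying (7) to two cells that hold one atom each gives $e(v)\le C_5\alpha$ for some $v$ of each parity. Together with (6), this bounds $\chi e$ both above and below, proving (5). The total cost is $\tilde O(n^k/\alpha+n^{k-1}/\alpha^2)$. This completes the proof of Proposition 4. ■

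## 5. Safety and Completeness

We now prove Theorem 2. The first step extracts independent observations from trajectories without losing another factor of $L$.

**Lemma 9** *From $\tilde O(|A|K/\epsilon)$ trajectories we can obtain a set of certified action-window pairs, each with an estimate. With probability $1-\delta/2$, all the estimates satisfy (1), and a fresh trajectory uses an uncertified pair with probability at most $\epsilon/4$.*

**Proof** We use $I=\lceil\log_2L\rceil+1$ phases, with parameters $\ell=2^{I-1},\dots,2,1$. Put $\beta=\epsilon/(8I)$.

Call a transition *open* if its pair was uncertified at the start of the phase. From each fresh trajectory, extract the $J$th open transition, if there is one, where $J$ is independent and uniform in $[\ell]$. The decision to extract a transition precedes its outcome, so that outcome is a fresh draw from the action's block. Let $\nu$ be the subprobability distribution of the extracted pair.

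A phase consists of rounds, each using $\tilde O(|A|K/\beta)$ fresh trajectories. For each action with enough extracted transitions at still uncertified windows, apply Proposition 4 to those transitions and certify the resulting family.

If an action's uncertified $\nu$-mass exceeds $\beta/|A|$, it receives enough observations with probability at least $1/2$. Given that it does, this mass falls by at least a quarter with probability at least $1/3$. After logarithmically many rounds, the total uncertified $\nu$-mass is thus at most $\beta$, except with probability $\delta/(4I)$.

Among the first $\ell$ open transitions of a fresh trajectory, at most $\ell\beta$ now remain uncertified in expectation. By Markov's inequality, more than $\ell/2$ remain with probability at most $2\beta$. Summing over phases, the probability that any uncertified transition remains is at most $2I\beta=\epsilon/4$. Finally, choose $\delta'$ so that all calls to Proposition 4 are correct with probability $1-\delta/4$. ■

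**Proof of Theorem 2** Fix an action. Let $\mathcal V$ be the set of blocks $P'$ such that $\Delta(P'_S,Q_S)\le Ch$ for every certified window $S$ and its estimate $Q_S$. For a suitable constant $C$, the true block $P$ is in $\mathcal V$. Output any $\hat P\in\mathcal V$.

The precondition has two kinds of clauses. First, include $\bigvee_{\ell\in T}\ell$ for every set $T$ of at most $2r$ literals such that $\Delta(P'_T,\hat P_T)>2Ch$ for some $P'\in\mathcal V$. Second, following Stern and Juba (2017), include every literal that was true in all observed applications of the action.

*Safety.* The second kind of clause ensures legality. In a permitted state with window $S$, choose a set $T\subseteq S$ of at most $2r$ literals that distinguishes the cells in the supports of $P_S$ and $\hat P_S$. Its clause is false in this state, so it was not included. Hence
$$\Delta(P_S,\hat P_S)=\Delta(P_T,\hat P_T)\le2Ch.$$

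Define an intermediate successor distribution as follows. Set aside the heaviest cell of $\hat P_S$. Give each other cell its mass under $\hat P_S$ if that mass is at most $1/L$, and its mass under $P_S$ otherwise. The heaviest cell receives the remainder, which is at least $1/r-O(h)>0$.

By (1), this distribution is within total variation distance $O(\alpha)$ of $P_S$. Its $\chi^2$-divergence from $\hat P_S$, and hence its relative entropy, is $O(h^2)$. Use a coupling for the first comparison, and the chain rule and Pinsker's inequality for the second. The trajectory distributions differ by $O(L\alpha+h\sqrt L)=O(c\epsilon)$, which is at most $\epsilon/2$ for small $c$.

*Completeness.* By the triangle inequality, certified pairs satisfy all clauses of the first kind. With probability $1-\delta/2$, each retained clause of the second kind is violated by a fresh trajectory with probability at most $\epsilon/(8n|A|)$. This needs only $\tilde O(n|A|/\epsilon)$ trajectories. So a fresh demonstration uses a forbidden pair with probability at most $\epsilon/2$.

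The policy that follows the demonstrator and stops at the first forbidden pair is permitted. Stopping loses at most $\epsilon/2$ in expectation, and passing to the learned dynamics loses at most another $\epsilon/2$. ■

## 6. Lower Bounds

A *gadget of dimension $D$* is a distribution $\Gamma$ on pairs $(z,y)\in\{0,1\}^D\times\{0,1\}^D$ with at most $r$ atoms. For $I\subseteq[D]$, let $\Gamma_I$ be the distribution of the vector that equals $y$ on $I$ and $z$ elsewhere. Let $w$ be the largest power of two with $Dw\le n/2$, and put
$$\Lambda=2+D\log_2w,\qquad t=\lceil L/\Lambda\rceil=\tilde\Omega(L).$$

### 6.1. From gadgets to domains

**Lemma 10** *Under the assumptions of Theorem 3, suppose that $\Gamma_\emptyset^{\otimes t}$ and $\Gamma_{[D]}^{\otimes t}$ have total variation distance greater than $2\epsilon$. Then every learner needs*
$$\Omega\left(\frac{|A|}{\epsilon}\min_{I\ne\emptyset}\frac{n^{|I|}}{d(\Gamma_\emptyset,\Gamma_I)^2}\right)$$
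*trajectories, where terms with zero denominator are omitted.*

**Proof** *The domains.* We use data fluents $f_{i,j}$ for $i\in[D]$ and $j\in[w]$. Further fluents encode an action selector, an address $\mathbf j\in[w]^D$, and a counter modulo $\Lambda$. The selector and address never change, and every action advances the counter.

At counter 0, only the *main action* named by the selector is legal. At counter 1, the only legal action sets every data fluent false. Each later counter value corresponds to one bit of one address component $j_i$. It has two actions, whose preconditions test that bit. The legal one sets true all $f_{i,j}$ for which $j$ differs from $j_i$ in that bit. These deterministic actions number $O(\log n)$, leaving at least $|A|/2$ main actions.

Let $\Omega$ be the set of pairs $\omega=(a,\mathbf j)$ of a main action and an address. Let $s_\omega$ have this selector and address, counter 0, and exactly the data fluents $f_{i,j_i}$ false. Whatever the main action does, the deterministic actions restore $s_\omega$.

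In the base domain, each main action draws $(z,y)\sim\Gamma$ and sets $f_{i,j}$ true whenever $z_i=1$. The alternative domain for $\omega=(a,\mathbf j)$ differs only in that $a$ uses $y_i$ in place of $z_i$ for $f_{i,j_i}$. At address $\mathbf j'$, its successor distribution is therefore $\Gamma_I$ with $I=\{i:j'_i=j_i\}$.

*The demonstrations.* Each $\omega$ has a problem that asks to reach counter 1 from $s_\omega$. If $L>\Lambda$, it has $2^D$ more, which ask to reach counter 0 from each conceivable successor of $s_\omega$. Give each problem probability $8\epsilon/|\Omega|$, and give the remaining probability to a problem whose goal holds initially. The demonstrator solves each problem with certainty.

If a safe model forbids a step of one of these problems, no permitted policy can truly solve it. Its loss on that problem is then at least $1-\epsilon\ge1/2$. So a safe and complete model permits all the steps for at least three quarters of the $\omega$.

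*The testing argument.* Consider the policy that follows the cycle from $s_\omega$ until it has applied the main action $t$ times, and stops if it leaves the cycle. It takes at most $L$ actions. Let $\mathcal E_\omega$ be the event that the learned model permits all steps for $\omega$ and predicts this policy's trajectory distribution in the base domain to within $\epsilon$.

In the base domain, some $\mathcal E_\omega$ has probability at least $9/16$. In the alternative domain for that $\omega$, the same event contradicts safety, so its probability is at most $1/4$. The two sample distributions are thus at distance at least $5/16$. But the squared distance $d^2$ between samples of $m$ trajectories is at most
$$m\cdot\frac{8\epsilon}{|\Omega|}\sum_{I\ne\emptyset}w^{D-|I|}\,d(\Gamma_\emptyset,\Gamma_I)^2.$$
Since $|\Omega|\ge|A|w^D/2$ and $w=\Theta(n)$, the claim follows. ■

### 6.2. Four gadgets

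Each gadget is given by a distribution on $(z,b)\in\mathbb F_2^D\times\mathbb F_2$, with
$$y_i=z_i+z_{i+1}\quad(i<D),\qquad y_D=z_D+b.$$
When $b=0$, the vector defining $\Gamma_I$ is $M_Iz$ for an invertible triangular matrix $M_I$. Let $u_I$ be the indicator of the longest final segment $\{i,\dots,D\}$ contained in $I$, with $u_I=0$ if $D\notin I$. If $D\in I$, then $M_Iu_I$ is the last unit vector. Therefore
$$\Gamma_I\text{ is the distribution of }M_I(z+b\,u_I).\tag{8}$$
The first coordinate of $u_I$ is one only for $I=[D]$. Below, $C$ is a sufficiently large constant.

**Gadget 1, with $2^D-1$ atoms.** Take $z$ uniform among nonzero vectors, and $b=z_1$. For $I\ne[D]$, the map $z\mapsto z+z_1u_I$ is a linear bijection, so $\Gamma_I=\Gamma_\emptyset$. For $I=[D]$, the zero cell gains mass $1/(2^D-1)$, and $2^{D-1}$ nonzero cells become empty. Lemma 10 gives $\Omega(|A|n^D/\epsilon)$.

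**Gadget 2, with $2^D$ atoms.** Use Gadget 1 with probability $\gamma=C\epsilon/t$, and $(z,b)=(0,0)$ otherwise. Only $\Gamma_{[D]}$ differs from $\Gamma_\emptyset$, and $d^2=O(\gamma)$. Some event has probability at least $\gamma/2$ under $\Gamma_\emptyset$ and zero under $\Gamma_{[D]}$. The $t$-fold distance is thus at least $1-e^{-\gamma t/2}>2\epsilon$. Lemma 10 gives $\Omega(|A|n^Dt/\epsilon^2)$.

**Gadget 3, with $3\cdot2^{D-1}-1$ atoms.** Use Gadget 1 with probability $\gamma=C\epsilon/\sqrt t$. Otherwise, take $z$ uniform on all of $\mathbb F_2^D$ and $b=1$. The two parts share the $2^{D-1}$ atoms with $z_1=b=1$, which gives the stated count.

By (8), the second part contributes a uniform distribution to every $\Gamma_I$. So only $\Gamma_{[D]}$ differs from $\Gamma_\emptyset$, and now $d^2=O(\gamma^2)$. The probability of the zero cell is bounded away from zero and one, and changes by $\Omega(\gamma)$. The corresponding binomial distributions on $t$ trials are at distance $\Omega(\min\{1,\gamma\sqrt t\})$, which exceeds $2\epsilon$. Lemma 10 gives $\Omega(|A|n^Dt/\epsilon^3)$.

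**Gadget 4, with $2^D+2^{j-1}$ atoms, for $1\le j\le D$.** Let $z$ have the distribution $\pi$ that gives zero mass $1/(2t)$ and is otherwise uniform. Put
$$U=\{z:z_1=\dots=z_{D-j+1}=1\},\qquad\gamma=C\epsilon/t.$$
Give each pair $(z,1)$ with $z\in U$ probability $\gamma$, and let $b=0$ on all remaining mass. Then $z+bu_I$ has distribution $\pi+\gamma(1_{U+u_I}-1_U)$, and $M_I$ preserves $\pi$. There are three possibilities.

- If $|I|<j$, then $U+u_I=U$, so $\Gamma_I=\Gamma_\emptyset$.
- If $j\le|I|<D$, only nonzero cells change. They have constant mass, so $d^2=O(\gamma^2)$.
- If $I=[D]$, the zero cell gains mass $\gamma$, and $d^2=O(\gamma^2t)$.

In the last case, the probability of never seeing the zero cell in $t$ trials falls by
$$\Big(1-\frac1{2t}\Big)^t-\Big(1-\frac1{2t}-\gamma\Big)^t\ge\frac{1-e^{-\gamma t}}2>2\epsilon.$$
Lemma 10 gives $\Omega(|A|\min\{n^Dt,\;n^jt^2\}/\epsilon^3)$. The term quadratic in $t$ arises because, at all but one address, the rare outcomes lead to successors that common outcomes also produce.

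**Proof of Theorem 3** In case (d), use Gadget 3 with $D=k$. In the other cases, Gadget 3 with $D=k-1$ gives the term $n^{k-1}L/\epsilon^2$ of $K$. With $D=k$, Gadget 1 gives the first term in case (a), and Gadget 2 gives the first term in cases (b) and (c). Finally, in case (c), use Gadget 4 with $D=k$ and $j=\lfloor\log_2(r-2^k)\rfloor+1$. When $r\ge\frac542^k$, we have $j=k-1$, and the bound matches $K$. ■

## 7. Conclusions and Future Work

Whether the cost of precision multiplies the cost of finding an action's structure depends on where $r$ lies between consecutive powers of two. We determined the joint sample complexity in $n$, $L$, and $\epsilon$, up to logarithmic factors, for every fixed $r\ge2$ outside the intervals $(2^k,\frac542^k)$.

Inside those intervals, our bounds leave a gap at intermediate horizons. The only such value below 17 is $r=9$. There, the coefficient of $|A|/\epsilon^3$ lies between $n^2L+\min\{n^3L,nL^2\}$ and $\min\{n^3L,n^2L^2\}$. We have also not optimized the dependence on $r$. Finally, it is open whether these rates can be attained in polynomial time by a model that computes its successor distribution separately for each state. The hardness result in Appendix B does not apply to such models.

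## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

H. Chen, B. M. P. Jansen, and A. Pieterse. Best-case and worst-case sparsifiability of Boolean CSPs. *Algorithmica*, 82, 2020.

S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC*, 2019.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

Z. Deng and B. Juba. Stochastic safe action model learning. In *COLT*, 2026.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68, 2004.

X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20, 2015.

P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

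O. Goldreich, S. Micali, and A. Wigderson. Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems. *Journal of the ACM*, 38, 1991.

B. Juba and R. Stern. Learning probably approximately complete and safe action models for stochastic worlds. In *AAAI*, 2022.

B. Lesner and B. Zanuttini. Handling ambiguous effects in action learning. In *Recent Advances in Reinforcement Learning*. Springer, 2012.

L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 82, 2011.

R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

R. Stern and B. Juba. Efficient, safe, and probably approximately complete learning of action models. In *IJCAI*, 2017.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

T. J. Walsh, I. Szita, C. Diuk, and M. L. Littman. Exploring compact reinforcement-learning representations with linear regression. In *UAI*, 2009.

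## Appendix A. Certifying Means

**Proof of Lemma 7** We may assume $g\le1$. Set $f_S=0$ on ineligible windows. Let $u_S\in\mathbb R^N$ be the coefficient vector of
$$\xi_S=\frac{f_S-\mathbb E_Qf_S}{\sqrt{\mathbb E_Qf_S^2+g^2}}.$$
Put $\mu=\mathbb E_P\phi(x)$ and $e_S=\mathbb E_P\xi_S=\langle u_S,\mu\rangle$. We must certify $|e_S|=O(g)$.

Both $|\xi_S|$ and $\|u_S\|$ are $O(1/g)$. For nonnegative $p,q$, we have
$$|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2,\qquad p\le2q+2(\sqrt p-\sqrt q)^2.$$
Summing over cells and using Cauchy–Schwarz gives $|e_S|\le2d_S+O(d_S^2/g)$ and $\mathbb E_P\xi_S^2=O(1+d_S^2/g^2)$. Averaging over $S\sim\nu$,
$$\mathbb E|e_S|=O(g),\qquad\mathbb E\,\xi_S^2=O(1).\tag{9}$$

*The procedure.* Let $\ell$ be a large constant times $\ln(n/\delta')$, and let $\tau$ be a small constant times $g^2/\ell$. Index the observations by $1,\dots,M$, with vectors $u_i$ and observed values $\xi_i$. Give index 0 to the window being tested.

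For $J\subseteq\{0,\dots,M\}$, put $\Sigma_J=I_N/N+\sum_{i\in J}u_iu_i^\top$. Call $J$ *admissible* if $u_i^\top\Sigma_J^{-1}u_i\le\tau$ for all $i\in J$. A union of admissible sets is admissible, so there is a unique largest one, which we denote by $J$.

This set omits only $\tilde O(N/\tau)$ indices. Indeed, start with all indices and repeatedly delete one that violates the condition. Each deletion multiplies the determinant by at most $1-\tau$. The determinant starts at no more than $O(M/g^2)^N$ and never falls below $N^{-N}$.

Reject the window if $0\notin J$. Otherwise, put $a_{ij}=u_i^\top\Sigma_J^{-1}u_j$ for $i,j\in J$, and
$$X=\sum_{i\in J\setminus\{0\}}a_{0i}\xi_i,\qquad V=\sum_{i\in J\setminus\{0\}}a_{0i}^2\xi_i^2.$$
Select the window if $|X|+\ell V/g\le Cg$, for a large constant $C$.

*Correctness.* Admissibility gives $|a_{ij}|\le\tau$ and $\sum_{i\in J}a_{ij}^2\le\tau$. Expanding $e_0=u_0^\top\Sigma_J^{-1}\Sigma_J\mu$ gives
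$$e_0=\sum_{i\in J}a_{0i}e_i+u_0^\top\Sigma_J^{-1}\mu/N.$$
The last term is at most $\sqrt\tau$ in absolute value, since $\|\mu\|^2\le N$ and $\Sigma_J^{-1}\preceq NI_N$. So the mean $\bar X$ of $X$, conditional on the windows, satisfies
$$|\bar X-(1-a_{00})e_0|\le\sqrt\tau.\tag{10}$$

By the choice of $\tau$, each variable $y=\pm(\ell/g)a_{0i}\xi_i$ lies in $[-1/2,1/2]$. Hence $\mathbb Ee^{y-y^2}\le1+\mathbb Ey\le e^{\mathbb Ey}$ (cf. Fan et al., 2015). Conditional independence and Markov's inequality give
$$|X-\bar X|\le\ell V/g+g$$
except with probability $2e^{-\ell}$. The test depends on the window only through its polynomial, so a union bound over $n^{O(1)}$ polynomials covers all windows. By (10), every selected window has $|e_0|=O(g)$.

*Coverage.* Draw window 0 from $\nu$, with an unused observation, so that all $M+1$ indices are exchangeable. Then $\Pr[0\notin J]=\tilde O(N/(\tau M))$, which is at most $\eta/2$ for a suitable $M=\tilde O(N/g^2)$.

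Set $X=V=0$ when $0\notin J$. Exchangeability and (9) give
$$\mathbb EV\le\frac1{M+1}\,\mathbb E\sum_{i,j\in J}a_{ij}^2\xi_j^2\le\tau\,\mathbb E\,\xi_S^2=O(\tau).$$
The conditional variance of $X$ is at most the conditional mean of $V$. So (9) and (10) give $\mathbb E|X|\le\mathbb E|e_0|+\sqrt\tau+\sqrt{\mathbb EV}=O(g)$. Thus $\mathbb E[|X|+\ell V/g]=O(g)$, and for large $C$ the final test rejects with probability at most $\eta/2$. ■

## Appendix B. Listing Outcomes Is Hard

**Proposition 11** *Let $r\ge3$ and $\delta=1/4$. Unless $\mathrm{NP}=\mathrm{RP}$, no safe and approximately complete learner runs in time polynomial in $n$ and $1/\epsilon$ and outputs an explicit list of outcomes with their probabilities. This holds for $|A|=L=1$, with no restriction on the length of the list.*

**Proof** We hide a coloring by randomly shifting its colors, as in the zero-knowledge protocol of Goldreich et al. (1991). Let a graph have a proper coloring $\kappa$ with colors in $\mathbb Z_3$. Use a fluent $f_{u,i}$ for each vertex $u$ and color $i$, and a goal fluent. The action draws $j\in\mathbb Z_3$ uniformly, and sets the goal fluent and every $f_{u,\kappa(u)+j}$ true.

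In each initial state the goal fluent is false. The other false fluents are either the three fluents of one vertex, or a pair $f_{u,i},f_{u',i}$ for one edge $uu'$ and one color $i$. Draw uniformly among these $J$ states, and put $\epsilon=1/(2J)$.

At a vertex state, a uniformly random one of the three fluents becomes true. At an edge state, the first, the second, or neither becomes true, each with probability $1/3$. So we can simulate the trajectories without knowing $\kappa$.

Completeness forces the model to permit the action at all $J$ states. By safety, at each of them a random learned outcome gives an impossible successor with probability at most $\epsilon$. By a union bound, some listed outcome gives a possible successor at all of them. It assigns each vertex exactly one color, and never gives adjacent vertices the same color.

Running the learner up to its time bound and checking each listed outcome is therefore an RP algorithm for 3-colorability. ■

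Unless $\mathrm{NP}=\mathrm{RP}$, this conflicts with the polynomial-time guarantee stated by Deng and Juba (2026) for composing local effects into a global list. None of our proofs uses that step.
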